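# Kernel Approximation in Input-Sparsity Time at Every Degree via a Single CountSketch

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral approximation of a kernel matrix is the main step in fast kernel ridge regression. For the polynomial kernel of degree $q$, known sketches either process each nonzero of the data $X$ at least $q$ times or treat $X$ as dense. Woodruff and Zandieh (2022) left open whether a sparse sketch can be shared among the $q$ tensor modes. We show that plain reuse of a CountSketch needs $2^{\Omega(q)}$ buckets, but that $O(q^2s^2/\varepsilon^2)$ buckets suffice once each sketched point is clipped to a ball. Here $s$ bounds the statistical dimension. We then remove the dependence on the degree. One CountSketch with $\mathrm{poly}(s/\varepsilon)$ buckets, together with the norms of the points, determines a spectral approximation for any dot-product kernel with nonnegative Taylor coefficients. The number of buckets is independent of the kernel, the regularization parameter, and the size, dimension and radius of the dataset. For polynomial kernels of every degree, this gives a low-rank spectral approximation of $n$ points in time $O(\mathrm{nnz}(X))+n\cdot\mathrm{poly}(s/\varepsilon)$.

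## 1 Introduction

Data from text, genomics and recommendation systems are high-dimensional and sparse. Linear models handle such data well: after one CountSketch, regression and low-rank approximation cost $O(\mathrm{nnz}(X))$ plus lower-order terms [5]. Kernel machines have no comparable guarantee. Their standard fast solvers replace the kernel matrix by a spectral approximation [2]. In known algorithms for this step, the cost per nonzero grows with the degree of the kernel, the radius of the data, or the statistical dimension.

For the polynomial kernel the source of the overhead is easy to see. The feature vector $x^{\otimes q}$ has $q$ modes, and each mode gets its own independent sketch of $x$. Woodruff and Zandieh [16] asked whether the factor $q$ in front of $\mathrm{nnz}(X)$ is necessary. They removed it for dense data by correlating Hadamard sketches, and left open whether sparse sketches such as CountSketch can be shared in the same way. In this paper we remove the factor for all data, and obtain an absolute constant in its place.

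We make the following contributions.

**One hash for all modes:** We apply one CountSketch to each point and clip the result to a ball. With $O(q^2s^2/\varepsilon^2)$ buckets, the degree-$q$ kernel matrix of the clipped points spectrally approximates the original one. Without clipping, exponentially many buckets are needed.

**A sketch length independent of the degree:** For degrees above $\mathrm{poly}(s/\varepsilon)$ we decode the same sketch by a different formula. Together the two formulas cover polynomial kernels of any degree, neural tangent kernels of any depth, and Gaussian scale mixtures at any bandwidth. The kernel need not be known when the data are hashed.

**Input-sparsity running time:** The leading term of our algorithms is $O(\mathrm{nnz}(X))$, with no logarithmic factor and no dependence on the accuracy. For polynomial kernels, the remaining cost is $n\cdot\mathrm{poly}(s/\varepsilon)$ at every degree.

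**Related works:** TensorSketch [12, 3] and its complex variant [13] hash the input once per mode, and their variance is exponential in $q$. Wang, Tung, Smola and Anandkumar [15] share one hash among the modes of a symmetric tensor, with a variance bound proportional to $4^q$. Ahle et al. [1] obtained sketch lengths polynomial in $q$, at a cost of at least $q\cdot\mathrm{nnz}(X)$.

The closest works are those of Song, Woodruff, Yu and Zhang [14] and of Woodruff and Zandieh [16]. The first reuses one subspace embedding for the span of all $n$ points, which makes the running time quadratic in $n$. We use their observation that tensor powers of a subspace embedding are again embeddings, but only on subspaces of dimension $O(s)$. The second has leading term $\tilde O(nd)$ and an additional term proportional to $n\sqrt{\|K\|/\lambda}$. Table 1 compares the bounds.

For other kernels, recursive Nyström sampling [9] spends $\tilde O(s)$ operations per nonzero at constant accuracy. Musco and Woodruff [10] reach $O(\mathrm{nnz}(X))$ for radial kernel PCA, with an additive term that is superquadratic in $n$ and depends on an eigenvalue of $K$. Fast feature maps with entrywise guarantees are known for deep neural tangent kernels [17] and radial kernels [8]. An entrywise guarantee does not give a spectral approximation with a number of features independent of $n/\lambda$.

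## 2 Preliminaries

**Spectral approximation.** The data are the $n$ columns of $X\in\mathbb R^{d\times n}$, and $K$ is their kernel matrix. For $\lambda>0$, the *statistical dimension* is $s_\lambda(K)=\mathrm{tr}\,K(K+\lambda I)^{-1}$. We call $\tilde K$ an *$(\varepsilon,\lambda)$-approximation* of $K$ if
$$(1-\varepsilon)(K+\lambda I)\preceq \tilde K+\lambda I\preceq(1+\varepsilon)(K+\lambda I).$$
Throughout, $s\ge1$ is an upper bound on $s_\lambda(K)$, and $\varepsilon,\delta\in(0,1)$. The letter $C$ and the symbol $\lesssim$ stand for absolute constants, and $\tilde O$ hides logarithmic factors. Real arithmetic, $\exp$, $\log$ and hash evaluations have unit cost.

**Isotropic kernels.** Write $\hat x=x/\|x\|$, with $\hat 0$ a fixed unit vector. We call a kernel *isotropic* if
$$k(x,x')=\sum_{q\ge0}\kappa_q(\|x\|,\|x'\|)\,\langle\hat x,\hat x'\rangle^q, \tag{1}$$
where each $\kappa_q$ is a positive semidefinite (PSD) kernel on $[0,\infty)$ and $\sum_q\kappa_q(r,r)<\infty$. Its *degree* is the supremum of the $q$ with $\kappa_q\neq0$. The class includes:

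- dot-product kernels $\sum_qa_q\langle x,x'\rangle^q$ with $a_q\ge0$, where $\kappa_q=a_q(rr')^q$;
- fully connected ReLU neural tangent kernels, where $\kappa_q=a_qrr'$ with $a_q\ge0$ [17];
- Gaussian scale mixtures, such as the Laplace and Matérn kernels, where $\kappa_q=\int e^{-\tau(r^2+r'^2)/2}\frac{(\tau rr')^q}{q!}\,d\mu(\tau)$.

**CountSketch.** Let $h:[d]\to[m]$ be a pairwise independent hash, and let $\sigma:[d]\to\{\pm1\}$ be 4-wise independent signs, independent of $h$. The CountSketch $S\in\mathbb R^{m\times d}$ is given by $Se_j=\sigma(j)e_{h(j)}$ [4]. Expanding the square gives the standard bound
$$\mathbb E\big(\langle Sa,Sb\rangle-\langle a,b\rangle\big)^2\le 2\|a\|^2\|b\|^2/m. \tag{2}$$
For a subspace $E$ with orthogonal projector $P_E$, define the distortion $\Delta(E)=\|P_E(S^\top S-I)P_E\|$. Summing (2) over an orthonormal basis gives
$$\mathbb E\,\Delta(E)^2\le2(\dim E)^2/m. \tag{3}$$

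## 3 Fast kernel approximation via one CountSketch

We first show why the obvious reuse of a sketch fails. We then give the decoding rules for low and high degrees, which are separated by an integer threshold $Q\ge1$.

### 3.1 Sharing the sketch and clipping

A collision can double the squared norm of a sparse point, and the kernel raises this factor to the power $q$. The following proposition is proved in Appendix A.

**Proposition 1.** *Let $m(m+1)<2^{q-1}$ and $\lambda>0$. There is a dataset whose kernel matrix $K_{ij}=\langle x_i,x_j\rangle^q$ has $s_\lambda(K)\le1$, and for which no CountSketch $S$ with $m$ rows makes $[\langle Sx_i,Sx_j\rangle^q]_{ij}$ an $(\varepsilon,\lambda)$-approximation.*

Rescaling every sketched point to its original norm would remove this blow-up. However, it would also disturb linear dependencies among the feature vectors, which a spectral approximation must preserve when $\lambda$ is small. We therefore rescale only the points that become too long:
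$$\mathrm{clip}(z)=\text{the Euclidean projection of }z\text{ onto the ball of radius }1+1/Q.$$
This map is 1-Lipschitz. It leaves $S\hat x$ unchanged whenever $x$ lies in a subspace with distortion at most $1/Q$.

### 3.2 High degrees and the symmetrized Gaussian kernel

For $q>Q$ we replace $\langle\hat x,\hat x'\rangle^q$ by $\gamma_q(S\hat x,S\hat x')$, where
$$\gamma_q(z,z')=e^{-q\|z-z'\|^2/2}+(-1)^qe^{-q\|z+z'\|^2/2}.$$
This kernel is PSD. Indeed, if $G_q$ is a feature map for $e^{-q\|z-z'\|^2/2}$, then
$$g_q(z)=\big(G_q(z)+(-1)^qG_q(-z)\big)/\sqrt2 \tag{4}$$
is a feature map for $\gamma_q$.

The next proposition, proved in Appendix D.1, justifies the replacement on small sets of points. It needs no regularization and no separation between the points, and its error decreases with $q$.

**Proposition 2.** *There is an absolute constant $C_0\ge1$ such that the following holds. Let $x_1,\dots,x_N$ be unit vectors in a subspace $E$, let $S$ be any linear map, and suppose $\eta:=C_0(N\Delta(E)+N^2/q)\le1$. Then*
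$$(1-\eta)\big[\langle x_a,x_b\rangle^q\big]_{ab}\preceq\big[\gamma_q(Sx_a,Sx_b)\big]_{ab}\preceq(1+\eta)\big[\langle x_a,x_b\rangle^q\big]_{ab}.$$

### 3.3 The sketched kernel

> **Algorithm 1: Kernel approximation from one CountSketch**
>
> 1. **Input:** data $X$, sketch length $m$, threshold $Q$.
> 2. **Initialization:** draw one CountSketch $S\in\mathbb R^{m\times d}$.
> 3. **Hashing:** for each point $x$, store $r=\|x\|$ and $z=S\hat x$.
> 4. **Output:** the kernel on stored pairs defined by
> $$\tilde k(x,x')=\sum_{q\le Q}\kappa_q(r,r')\,\langle\mathrm{clip}(z),\mathrm{clip}(z')\rangle^q+\sum_{q>Q}\kappa_q(r,r')\,\gamma_q(z,z').$$

Hashing takes $O(\mathrm{nnz}(X)+nm)$ time and treats each point separately. The kernel $\tilde k$ is PSD, and we write $\tilde K$ for its matrix.

No infinite sum is needed to evaluate $\tilde k$. Let $f(t)=\sum_q\kappa_q(r,r')t^q$ be the original kernel at cosine $t$, and let $f_>$ be $f$ minus its Taylor polynomial of degree $Q$. The second sum equals
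$$f_>\big(e^{-\|z-z'\|^2/2}\big)+f_>\big(-e^{-\|z+z'\|^2/2}\big).$$
So one entry costs $O(m+Q+T)$, where $T$ is the time to evaluate $f$ and its first $Q+1$ coefficients. For $\langle x,x'\rangle^q$ only one coefficient is nonzero, and an entry costs $O(m)$. The kernel $(c+\langle x,x'\rangle)^q$ reduces to this case by appending the coordinate $\sqrt c$.

**Table 1:** Time to compute a factored $(\varepsilon,\lambda)$-approximation of the degree-$q$ polynomial kernel, for constant $\varepsilon$.

| Method | Leading term | Remaining cost |
|---|---|---|
| Recursive Nyström [9] | $\tilde O(s\cdot\mathrm{nnz}(X))$ | $\tilde O(ns^2)$ |
| Ahle et al. [1] | $\tilde O(q\cdot\mathrm{nnz}(X))$ | $\tilde O(nq^2s^2)$ |
| Song et al. [14] | $\tilde O(nd)$ | $\tilde O(n^2q^2)$ |
| Woodruff and Zandieh [16] | $\tilde O(nd)$ | $\tilde O\big(n\,\mathrm{poly}(q)(s^2+\sqrt{\lVert K\rVert/\lambda})\big)$ |
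| Corollary 1 | $O(\mathrm{nnz}(X))$ | $\tilde O(nq^3s^2)$ |
| Corollary 2 | $O(\mathrm{nnz}(X))$ | $O\big(ns^3\min(q,s^3)^2\log 2s\big)$ |

## 4 Error analysis

This section states the guarantees for Algorithm 1. In both theorems, the kernel, the dataset and $\lambda$ are arbitrary but fixed, subject only to $s_\lambda(K)\le s$. The proofs are in the appendix.

### 4.1 Kernels of bounded degree

**Theorem 1.** *Let $k$ be isotropic of degree at most $Q$, and let $m\ge CQ^2s^2/(\varepsilon^2\delta)$. With probability at least $1-\delta$, the matrix $\tilde K$ is an $(\varepsilon,\lambda)$-approximation of $K$, and $s_\lambda(\tilde K)\le22s$.*

The proof finds a subspace of $\mathbb R^d$ of dimension $O(s)$ whose tensor powers contain the feature vectors up to total squared error $2\lambda s$. The sketch is nearly isometric on this subspace. Clipping ensures that a badly hashed point causes an error controlled by its own residual.

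### 4.2 Kernels of arbitrary degree

**Theorem 2.** *Let*
$$Q=\Big\lceil \frac{Cs^3}{\varepsilon\sqrt\delta}\Big\rceil,\qquad m=\Big\lceil\frac{CQ^2s^2}{\varepsilon^2\delta}\Big\rceil=O\Big(\frac{s^8}{\varepsilon^4\delta^2}\Big).$$
*For every isotropic kernel, with probability at least $1-\delta$, the matrix $\tilde K$ is an $(\varepsilon,\lambda)$-approximation of $K$, and $s_\lambda(\tilde K)\le44s$.*

The factor $s^2$ in Theorem 1 is necessary for a fully random hash. Already for the linear kernel and small $\lambda$, a set of $s$ standard basis vectors must land in distinct buckets. We do not claim that the exponent 8 in Theorem 2 is optimal.

## 5 Applications

After hashing, the dimension is small and existing methods can finish the computation. The first application is fully oblivious.

**Corollary 1.** *For the degree-$q$ polynomial kernel there is a random feature map, independent of the data, whose feature matrix $Z$ makes $Z^\top Z$ an $(\varepsilon,\lambda)$-approximation of $K$ with probability at least $4/5$. It has $O(qs^2/\varepsilon^2)$ features, and $Z$ is computed in time*
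$$O(\mathrm{nnz}(X))+\tilde O(nq^3s^2/\varepsilon^2).$$
*Alternatively, one obtains $\tilde O(q^4s/\varepsilon^2)$ features in time $O(\mathrm{nnz}(X))+\tilde O(nq^7s^2/\varepsilon^4)$.*

This meets, for all inputs, the running time $\tilde O(\mathrm{nnz}(X)+\mathrm{poly}(q/\varepsilon)s^2n)$ sought in [16]. That paper states its question for row samples of $X^{\otimes q}$. Our output has the same spectral guarantee but is a sketch rather than a row sample.

The second application uses a data-dependent second stage and removes the dependence on the degree.

**Corollary 2.** *For every isotropic kernel, one can compute a matrix $Z$ with $O(\frac s\varepsilon\log\frac{2s}\varepsilon)$ rows in time*
$$O(\mathrm{nnz}(X))+n(1+T)\,\mathrm{poly}(s/\varepsilon),$$
*such that $Z^\top Z$ is an $(\varepsilon,\lambda)$-approximation of $K$ with probability at least $4/5$. For the degree-$q$ polynomial kernel, the second term is*
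$$O\Big(n\,\frac{s^3}{\varepsilon^3}\,\min\big(q,\,s^3/\varepsilon\big)^2\log\frac{2s}\varepsilon\Big).$$

For kernel ridge regression with labels $b$, put $A=K+\lambda I$ and $\alpha=A^{-1}b$. The Woodbury identity computes $\tilde\alpha=(Z^\top Z+\lambda I)^{-1}b$ within the time of Corollary 2. The spectral guarantee then gives $\|\tilde\alpha-\alpha\|_A\le\frac\varepsilon{1-\varepsilon}\|\alpha\|_A$.

## 6 Conclusion

One CountSketch and one norm per point determine a spectral approximation of any isotropic kernel matrix. At constant success probability, the sketch length depends only on the statistical dimension and the accuracy. It remains open to find the best exponent of $s$ that is uniform in the degree, and to make the second stage oblivious within the same time bound.

## Appendix A Proof of Proposition 1

Take the $n=m(m+1)$ points $c(e_a\pm e_b)/\sqrt2$ with $1\le a<b\le m+1$, where $c^{2q}=\lambda/n$. Then $\mathrm{tr}\,K=\lambda$, so $s_\lambda(K)\le1$.

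Every CountSketch with $m$ rows sends two of these coordinates to one bucket. For one choice of sign, the corresponding point has $\|Sx_i\|^2=2c^2$. Its sketched diagonal entry is $2^q\lambda/n>2\lambda$. An $(\varepsilon,\lambda)$-approximation has diagonal entries at most $2K_{ii}+\lambda\le2\lambda$. ∎

## Appendix B From landmarks to spectral approximation

In the rest of the appendix, $x_i$ denotes the *normalized* $i$th point. Choose vectors $w_{q,i}\in\mathbb R^n$ with $\langle w_{q,i},w_{q,j}\rangle=\kappa_q(r_i,r_j)$. Then $K$ is the Gram matrix of the vectors $\phi_i=\bigoplus_qw_{q,i}\otimes x_i^{\otimes q}$.

On PSD matrices, $s_\lambda$ is monotone, because $s_\lambda(A)=n-\lambda\,\mathrm{tr}(A+\lambda I)^{-1}$. It is subadditive, because $\mathrm{tr}\,A(A+B+\lambda I)^{-1}\le s_\lambda(A)$. It also satisfies $s_\lambda(A)\le\mathrm{tr}A/\lambda$.

We need two lemmas. The first follows from a known identity for determinantal sampling (see [6]). Its landmarks are used only in the analysis.

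**Lemma 1.** *Let $K$ be the Gram matrix of vectors $\phi_1,\dots,\phi_n$, with $s_\lambda(K)\le s$. There is a nonempty set $\mathcal L\subseteq[n]$ with $|\mathcal L|\le3s$ and*
$$\sum_i\mathrm{dist}\big(\phi_i,\mathrm{span}\{\phi_l:l\in\mathcal L\}\big)^2\le2\lambda s.$$

**Lemma 2.** *Let $K$ and $\tilde K$ be the Gram matrices of $\phi_i=\psi_i+\chi_i$ and $\tilde\phi_i=J\psi_i+\tilde\chi_i$. Here the $\psi_i$ lie in a finite-dimensional subspace $\mathcal H$, each $\chi_i$ is orthogonal to $\mathcal H$, and $J$ is a linear map on $\mathcal H$. Suppose that $\sum_i\|\chi_i\|^2\le2\lambda s$, and that $\|\tilde\chi_i\|\le2\|\chi_i\|$ for all $i$ in a set $\mathcal G$ of "good" indices. Define*
$$A=\sum_{i\in\mathcal G}\|J^\top\tilde\chi_i\|^2,\qquad B=\sum_{i,j\in\mathcal G}\big(\langle\tilde\chi_i,\tilde\chi_j\rangle-\langle\chi_i,\chi_j\rangle\big)^2,\qquad D=\sum_{i\notin\mathcal G}\big(\|\chi_i\|^2+\|\tilde\chi_i\|^2\big),$$
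$$\theta^2=\|J^\top J-I\|^2+A/\lambda+B/\lambda^2+sD/\lambda.$$
*If $\theta\le1$, then $\tilde K$ is a $(17\theta,\lambda)$-approximation of $K$, and $s_\lambda(\tilde K)\le22s$.*

*Proof of Lemma 1.* Draw $\mathcal L$ with probability $p(\mathcal L)=\det(K_{\mathcal L}/\lambda)/\det(I+K/\lambda)$, where $K_{\mathcal L}$ is the principal submatrix. Differentiating $\log\det(I+tK/\lambda)$ at $t=1$ gives $\mathbb E|\mathcal L|=s_\lambda(K)$.

For $i\notin\mathcal L$, the squared distance in the statement is $\det K_{\mathcal L\cup i}/\det K_{\mathcal L}$. The expected sum of squared distances is therefore
$$\lambda\sum_{\mathcal L}\sum_{i\notin\mathcal L}p(\mathcal L\cup i)=\lambda\,\mathbb E|\mathcal L|.$$
Hence for some $\mathcal L$, the sum of $\lambda|\mathcal L|$ and the squared distances is at most $2\lambda s$. If this set is empty, add any index. ∎

*Proof of Lemma 2.* Fix $\alpha$ with $\alpha^\top(K+\lambda I)\alpha=1$. Put
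$$h=\sum_i\alpha_i\psi_i,\qquad a=\sum_{i\in\mathcal G}\alpha_i\chi_i,\qquad b=\sum_{i\notin\mathcal G}\alpha_i\chi_i,$$
and define $\tilde a,\tilde b$ in the same way from the $\tilde\chi_i$. Since $\alpha^\top K\alpha=\|h\|^2+\|a+b\|^2$, we have $\|h\|\le1$ and $\lambda\|\alpha\|^2\le1$. Also $\|Jh\|\le\sqrt2$. Cauchy–Schwarz gives
$$\|a\|\le\sqrt{2s},\quad\|\tilde a\|\le2\sqrt{2s},\quad\|b\|,\|\tilde b\|\le\theta/\sqrt s,\quad|\langle Jh,\tilde a\rangle|\le\theta,\quad\big|\|\tilde a\|^2-\|a\|^2\big|\le\theta.$$
The quantity $\alpha^\top(\tilde K-K)\alpha$ equals
$$\big(\|Jh\|^2-\|h\|^2\big)+2\langle Jh,\tilde a+\tilde b\rangle+\big(\|\tilde a\|^2-\|a\|^2\big)+2\langle\tilde a,\tilde b\rangle-2\langle a,b\rangle+\big(\|\tilde b\|^2-\|b\|^2\big).$$
Its absolute value is at most $(5+8\sqrt2)\theta\le17\theta$.

Next let $R$ be the Gram matrix of the $\tilde\chi_i$. Then $\tilde K\preceq4K+2R$ and $\mathrm{tr}R\le8\lambda s+D\le9\lambda s$. Thus $s_\lambda(\tilde K)\le4s+18s$. ∎

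**Common notation.** Appendices C and D.2 each choose landmarks by Lemma 1 and set $U=\mathrm{span}\{x_l:l\in\mathcal L\}$. Write $x_i=u_i+v_i$ with $u_i\in U$ and $v_i\perp U$. For a subspace $E$, let $\mathcal F(E)=\bigoplus_q\mathbb R^n\otimes E^{\otimes q}$.

The projection of $\phi_i$ onto $\mathcal F(U)$ is $\bigoplus_qw_{q,i}\otimes u_i^{\otimes q}$. The distance $\rho_i$ from $\phi_i$ to $\mathcal F(U)$ therefore satisfies
$$\rho_i^2=\sum_{q\ge1}\|w_{q,i}\|^2\big(1-\|u_i\|^{2q}\big)\ \ge\ \frac12\sum_{q\ge1}\|w_{q,i}\|^2\min\big(1,q\|v_i\|^2\big). \tag{5}$$
Since $\mathcal F(U)$ contains the landmark features, $\rho_i$ is at most the distance in Lemma 1.

## Appendix C Analysis of low degrees

*Proof of Theorem 1.* All direct sums here run over $q\le Q$. The features of $\tilde K$ are $\tilde\phi_i=\bigoplus_qw_{q,i}\otimes\mathrm{clip}(Sx_i)^{\otimes q}$.

Let $\Gamma=\bigoplus_qI\otimes S^{\otimes q}$. If $\Delta(E)\le1/Q$, the compression of $\Gamma^\top\Gamma$ to $\mathcal F(E)$ has eigenvalues between $(1-\Delta(E))^Q$ and $(1+\Delta(E))^Q$. In that case
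$$|\langle\Gamma f,\Gamma f'\rangle-\langle f,f'\rangle|\le2Q\Delta(E)\,\|f\|\|f'\|\qquad\text{for }f,f'\in\mathcal F(E). \tag{6}$$

We apply Lemma 2 with $\mathcal H=\mathcal F(U)$ and $J=\Gamma|_{\mathcal H}$. Let $\psi_i$ be the projection of $\phi_i$ onto $\mathcal H$. Then $\|\chi_i\|=\rho_i$ and
$$\tilde\chi_i=\bigoplus_qw_{q,i}\otimes\big(\mathrm{clip}(Sx_i)^{\otimes q}-(Su_i)^{\otimes q}\big).$$
Let $\Delta_{ij}=\Delta(\mathrm{span}\{u_i,v_i,u_j,v_j\})$, so that $\mathbb E\Delta_{ij}^2\le32/m$ by (3). Call $i$ good if $\Delta_{ii}\le1/Q$. A good point is not clipped, so $\tilde\chi_i=\Gamma\chi_i$, and (6) gives $\|\tilde\chi_i\|\le2\rho_i$.

We work on the event $\mathcal E=\{\Delta(U)\le1/Q\}$. By (3) and (6),
$$\Pr(\mathcal E^c)+\mathbb E\big[\|J^\top J-I\|^2\mathbf 1_{\mathcal E}\big]\lesssim Q^2s^2/m.$$

**The term $A$.** Let $P=P_U$. For good $i$,
$$J^\top\tilde\chi_i=\bigoplus_qw_{q,i}\otimes\big((PS^\top Sx_i)^{\otimes q}-(PS^\top Su_i)^{\otimes q}\big).$$
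On $\mathcal E$, both $PS^\top Sx_i$ and $PS^\top Su_i$ have norm at most $1+1/Q$. By telescoping, their $q$th tensor powers differ in norm by at most $eq\|PS^\top Sv_i\|$.

Since $v_i\perp U$, summing (2) over a basis of $U$ gives $\mathbb E\|PS^\top Sv_i\|^2\le6s\|v_i\|^2/m$. Moreover $\|v_i\|^2\le1-\|u_i\|^{2q}$ for $q\ge1$. Therefore
$$\mathbb E[A\mathbf 1_{\mathcal E}]\lesssim\frac{Q^2s}m\sum_i\rho_i^2\lesssim\frac{\lambda Q^2s^2}m.$$

**The term $B$.** For good $i$ and $j$,
$$|\langle\tilde\chi_i,\tilde\chi_j\rangle-\langle\chi_i,\chi_j\rangle|\le5Q\Delta_{ij}\,\rho_i\rho_j.$$
This follows from (6) when $\Delta_{ij}\le1/Q$, and from Cauchy–Schwarz otherwise. Hence $\mathbb EB\lesssim\lambda^2Q^2s^2/m$.

**The term $D$.** Suppose $i$ is not good. Write $\Delta=\Delta_{ii}>1/Q$, $v=\|v_i\|$, $a=\mathrm{clip}(Sx_i)$ and $b=Su_i$. On $\mathcal E$, both $a$ and $b$ lie in the ball of radius $1+1/Q$. Clipping is a projection onto this ball, so
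$$\|a-b\|^2\le\|Sv_i\|^2\le(1+\Delta)v^2,$$
$$\big|\|a\|^2-\|b\|^2\big|\le\big|\|Sx_i\|^2-\|Su_i\|^2\big|\le3\Delta v+v^2.$$
For $2\le q\le Q$, the mean value theorem gives
$$\begin{aligned}\|a^{\otimes q}-b^{\otimes q}\|^2&=\big(\|a\|^q-\|b\|^q\big)^2+2\big(\|a\|^q\|b\|^q-\langle a,b\rangle^q\big)\\&\le e^2\Big(q^2\big(\|a\|^2-\|b\|^2\big)^2+q\|a-b\|^2\Big).\end{aligned}$$
The same bound is trivial for $q=1$.

If $qv^2\le1$, the right side is at most $e^2qv^2(18q\Delta^2+3+\Delta)\lesssim(Q\Delta)^2qv^2$. In all cases the left side is at most $4e^2$. So
$$\|a^{\otimes q}-b^{\otimes q}\|^2\lesssim(Q\Delta)^2\min(1,qv^2).$$
By (5) and $Q\Delta>1$, we obtain $\|\chi_i\|^2+\|\tilde\chi_i\|^2\lesssim Q^2\Delta_{ii}^2\rho_i^2$. Hence $\mathbb E[D\mathbf 1_{\mathcal E}]\lesssim\lambda Q^2s/m$.

**Conclusion.** Together these bounds give $\Pr(\mathcal E^c)+\mathbb E[\theta^2\mathbf 1_{\mathcal E}]\lesssim Q^2s^2/m$. By Markov's inequality, $\theta\le\varepsilon/17$ except with probability $O(Q^2s^2/(\varepsilon^2m))$. Lemma 2 completes the proof. ∎

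## Appendix D Analysis of high degrees

We first compare the two kernels on a few points. We then extend the comparison to the whole dataset using landmarks.

### D.1 Comparison on a few points

We use the Turán–Nazarov inequality [11]. There is an absolute constant $A_0\ge1$ with the following property. If $f(t)=\sum_{a=1}^Mc_ae^{\mathrm i\mu_at}$ with real $\mu_a$, and $E$ is a subset of positive measure of an interval $I$, then
$$\sup_I|f|\le\big(A_0|I|/|E|\big)^{M-1}\sup_E|f|. \tag{7}$$
Growth bounds for exponential sums were applied to one-dimensional kernel approximation in [7].

In Lemmas 3–5, fix $p_1,\dots,p_M\in\mathbb R^M$ and real numbers $\beta_1,\dots,\beta_M$. Put $F(\omega)=\sum_a\beta_ae^{\mathrm i\langle\omega,p_a\rangle}$ and
$$V(\Sigma)=\sum_{a,b}\beta_a\beta_b\,e^{-(p_a-p_b)^\top\Sigma(p_a-p_b)/2}=\mathbb E_{\omega\sim\mathcal N(0,\Sigma)}|F(\omega)|^2.$$

**Lemma 3.** *There is an absolute constant $C_1\ge1$ such that $\mathbb E\big[\|\omega\|^2|F(\omega)|^2\big]\le C_1M\,\mathbb E|F(\omega)|^2$ for $\omega\sim\mathcal N(0,I_M)$.*

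*Proof.* Use polar coordinates. Fix a unit vector $\xi$, and put $f(t)=F(t\sqrt M\xi)$ and $\varpi(t)=t^{M-1}e^{-Mt^2/2}$. With $Y=\int_0^\infty|f|^2\varpi$, it suffices to show that $\int_0^\infty t^2|f|^2\varpi\le C_1Y$.

On $[1,2]$ we have $\varpi\ge e^{-2M}$. By Markov's inequality, $|f|^2\le2e^{2M}Y$ on a subset of $[1,2]$ of measure at least $1/2$. For $t\ge2$, applying (7) on $[1,t]$ gives
$$t^2|f(t)|^2\varpi(t)\le\big(8e^2A_0^2\,t^4e^{-t^2/2}\big)^MY.$$
Choose an absolute constant $t_0\ge2$ beyond which the bracket is at most $e^{-t}$. The integral over $[t_0,\infty)$ is then at most $Y$. The integral over $[0,t_0]$ is at most $t_0^2Y$. ∎

**Lemma 4.** *For every symmetric matrix $H$,*
$$e^{-C_1M\|H\|}V(I)\le V(e^H)\le e^{C_1M\|H\|}V(I).$$

*Proof.* Differentiating the Gaussian density gives
$$\frac d{dt}V(e^{tH})=\frac12\,\mathbb E_{\omega\sim\mathcal N(0,I)}\Big[(\omega^\top H\omega-\mathrm{tr}H)\,|F(e^{tH/2}\omega)|^2\Big].$$
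Apply Lemma 3 to the points $e^{tH/2}p_a$. It bounds the absolute value of this derivative by $C_1M\|H\|V(e^{tH})$. Now integrate over $t\in[0,1]$. ∎

**Lemma 5.** *Let $d_{ab}=\|p_a-p_b\|^2/2$ and $L=(C_1+1)M$. For every integer $q\ge4L$,*
$$\Big|\sum_{a,b}\beta_a\beta_b\,(1-d_{ab}/q)_+^q-V(I)\Big|\lesssim\frac{M^2}q\,V(I).$$

*Proof.* Consider the entire function $v(\zeta)=\sum_{a,b}\beta_a\beta_be^{-\zeta d_{ab}}$, which has $v(1)=V(I)$. By analytic continuation from $\zeta>0$,
$$v(\zeta)=(2\pi\zeta)^{-M/2}\int|F(\omega)|^2e^{-\|\omega\|^2/(2\zeta)}\,d\omega\qquad(\mathrm{Re}\,\zeta>0).$$
Put $\varsigma=|\zeta|^2/\mathrm{Re}\,\zeta$, so that $\mathrm{Re}(1/\zeta)=1/\varsigma$. Taking absolute values and using Lemma 4,
$$|v(\zeta)|\le(\varsigma/|\zeta|)^{M/2}\,v(\varsigma)\le(|\zeta|/\mathrm{Re}\,\zeta)^{M/2}\,e^{C_1M|\log\varsigma|}\,v(1).$$
This has two consequences:

- $|v(\zeta)|\lesssim v(1)$ on the disc $|\zeta-1|\le1/(2M)$;
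- $|v(1+\mathrm i\tau)|\le(1+\tau^2)^Lv(1)$ for all real $\tau$.

Define the remainder $R(\tau)=v(1+\mathrm i\tau)-v(1)-\mathrm i\tau v'(1)$. We claim that
$$|R(\tau)|\lesssim M^2\tau^2(1+\tau^2)^L\,v(1). \tag{8}$$
Cauchy's estimates on the disc give (8) for $|\tau|\le1/(4M)$, and they also give $|v'(1)|\lesssim Mv(1)$. For $|\tau|>1/(4M)$, bound the three terms of $R$ separately.

Fourier inversion for the Gamma density reads
$$\frac{t_+^qe^{-t}}{q!}=\frac1{2\pi}\int e^{\mathrm it\tau}(1+\mathrm i\tau)^{-q-1}d\tau.$$
Substituting $t=q-u$ gives, for all real $u$,
$$(1-u/q)_+^q=\int e^{-(1+\mathrm i\tau)u}\,\nu(\tau)\,d\tau,\qquad\nu(\tau)=\frac{q!\,e^q}{2\pi q^q}\cdot\frac{e^{\mathrm iq\tau}}{(1+\mathrm i\tau)^{q+1}}.$$
The value and the derivative at $u=0$ show that $\int\nu=1$ and $\int\tau\nu=0$. The difference in the lemma therefore equals $\int R(\tau)\nu(\tau)\,d\tau$.

Stirling's bound gives $|\nu(\tau)|\le\sqrt q\,(1+\tau^2)^{-(q+1)/2}$. Using (8) and $q\ge4L\ge8$,
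$$\Big|\int R\,\nu\Big|\lesssim M^2\sqrt q\;v(1)\int\tau^2(1+\tau^2)^{-q/4}d\tau\lesssim\frac{M^2}q\,v(1).\qquad∎$$

*Proof of Proposition 2.* Fix $\alpha\in\mathbb R^N$ and let $M=2N$. Identify the span of the $x_a$ isometrically with a subspace of $\mathbb R^M$. Take the points $\sqrt q\,x_a$ with coefficients $\alpha_a$, and the points $-\sqrt q\,x_a$ with coefficients $(-1)^q\alpha_a$.

Since $t_+^q+(-1)^q(-t)_+^q=t^q$, the sum in Lemma 5 equals $2\sum_{a,b}\alpha_a\alpha_b\langle x_a,x_b\rangle^q$.

Let $\Sigma$ be the compression of $S^\top S$ to the span of the $x_a$, extended by the identity on its complement. Then $V(\Sigma)=2\sum_{a,b}\alpha_a\alpha_b\gamma_q(Sx_a,Sx_b)$.

For large $C_0$, the assumption $\eta\le1$ implies $q\ge4L$ and $\|\log\Sigma\|\le2\Delta(E)$. Lemmas 4 and 5 then place both quadratic forms within a factor $1\pm\eta/3$ of $V(I)$. The proposition follows. ∎

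### D.2 Extension to the whole dataset

**Lemma 6.** *Suppose $\kappa_q=0$ for all $q\le Q$. Except with probability $O\big(s^6\varepsilon^{-2}(m^{-1}+Q^{-2})\big)$, the matrix $\tilde K$ is an $(\varepsilon,\lambda)$-approximation of $K$, and $s_\lambda(\tilde K)\le22s$.*

*Proof.* For an index $i$ and any unit vector $x$, use (4) to define
$$\phi(i,x)=\bigoplus_{q>Q}w_{q,i}\otimes x^{\otimes q},\qquad\tilde\phi(i,x)=\bigoplus_{q>Q}w_{q,i}\otimes g_q(Sx).$$
Thus $\phi_i=\phi(i,x_i)$, and $\tilde K$ is the Gram matrix of $\tilde\phi_i=\tilde\phi(i,x_i)$. Let $N=|\mathcal L|+2\le5s$ and $\eta(E)=C_0(N\Delta(E)+N^2/Q)$.

Entrywise multiplication by a PSD matrix preserves the PSD order. We may therefore multiply the inequalities of Proposition 2 by the Gram matrix of the $w_{q,i}$ and sum over $q>Q$. This yields the following statement.

> $(*)$ Take at most $N$ pairs $(i,x)$ with $x\in E$, where $\eta(E)\le1$. The assignment $\phi(i,x)\mapsto\tilde\phi(i,x)$ extends to a linear map $\mathcal T$ on their span, and $\|\mathcal T^\top\mathcal T-I\|\le\eta(E)$.

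We work on the event $\mathcal E=\{\eta(U)\le1\}$. Apply Lemma 2 with $\mathcal H=\mathrm{span}\{\phi_l:l\in\mathcal L\}$ and with $\psi_i$ the projection of $\phi_i$ onto $\mathcal H$. Let $J$ be the map that $(*)$ gives for the landmarks. Then $\|J^\top J-I\|\le\eta(U)$, $\sum_i\|\chi_i\|^2\le2\lambda s$ and $\rho_i\le\|\chi_i\|$.

Put $\eta_{ij}=\eta(U+\mathrm{span}\{x_i,x_j\})$, and call $i$ good if $\eta_{ii}\le1$. By (3), the second moments of $\eta(U)$ and of every $\eta_{ij}$ are $O(\bar\eta^2)$, where
$$\bar\eta^2=s^4(m^{-1}+Q^{-2}).$$

**Good indices.** Apply $(*)$ to the landmarks together with $(i,x_i)$. The resulting map extends $J$ and sends $\chi_i$ to $\tilde\chi_i$. Hence
$$\|\tilde\chi_i\|\le\sqrt2\,\|\chi_i\|,\qquad\|J^\top\tilde\chi_i\|\le\eta_{ii}\|\chi_i\|.$$
For good $i$ and $j$ we also have
$$|\langle\tilde\chi_i,\tilde\chi_j\rangle-\langle\chi_i,\chi_j\rangle|\le3\eta_{ij}\|\chi_i\|\|\chi_j\|.$$
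This follows from $(*)$ when $\eta_{ij}\le1$, and from Cauchy–Schwarz otherwise. Consequently $\mathbb E[A\mathbf 1_{\mathcal E}]\lesssim\lambda s\bar\eta^2$ and $\mathbb E[B\mathbf 1_{\mathcal E}]\lesssim\lambda^2s^2\bar\eta^2$.

**The remaining indices.** Suppose $\eta_{ii}>1$. We compare $x_i$ with a nearest unit vector in $U$. Let $x'=u_i/\|u_i\|$, or any unit vector of $U$ if $u_i=0$. Then $\langle x_i,x'\rangle=\|u_i\|$, so
$$\|x_i-x'\|^2\le2\|v_i\|^2,\qquad\|\phi_i-\phi(i,x')\|^2=2\sum_q\|w_{q,i}\|^2\big(1-\|u_i\|^q\big)\le2\rho_i^2.$$
The landmarks and $x'$ all lie in $U$, so $(*)$ applies to them on $\mathcal E$. It gives
$$\|\tilde\phi(i,x')-J\psi_i\|\le\sqrt2\,\|\phi(i,x')-\psi_i\|\le\sqrt2(1+\sqrt2)\,\|\chi_i\|.$$

By (4), $\|g_q(z)-g_q(z')\|^2\le4\min(1,q\|z-z'\|^2/2)$. Also $\|S(x_i-x')\|^2\le2(1+\eta_{ii})\|v_i\|^2$, because $\eta(E)\ge\Delta(E)$. Together with (5), these give
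$$\|\tilde\phi_i-\tilde\phi(i,x')\|^2\le4(1+\eta_{ii})\sum_q\|w_{q,i}\|^2\min\big(1,q\|v_i\|^2\big)\le8(1+\eta_{ii})\rho_i^2.$$
By the triangle inequality and $\eta_{ii}>1$, we obtain $\|\chi_i\|^2+\|\tilde\chi_i\|^2\lesssim\eta_{ii}^2\|\chi_i\|^2$. Hence $\mathbb E[D\mathbf 1_{\mathcal E}]\lesssim\lambda s\bar\eta^2$.

**Conclusion.** We have shown that $\Pr(\mathcal E^c)+\mathbb E[\theta^2\mathbf 1_{\mathcal E}]\lesssim s^2\bar\eta^2$. Markov's inequality and Lemma 2 complete the proof. ∎

## Appendix E Main theorem and corollaries

*Proof of Theorem 2.* Split (1) at degree $Q$, writing $K=K_\le+K_>$ and $\tilde K=\tilde K_\le+\tilde K_>$. By monotonicity, both parts of $K$ have statistical dimension at most $s$.

Apply Theorem 1 to $K_\le$ and Lemma 6 to $K_>$, each with accuracy $\varepsilon/2$. Since $m\ge Q^2$, each fails with probability at most $\delta/2$ when $C$ is large enough. If both succeed, then
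$$\pm(\tilde K-K)\preceq\tfrac\varepsilon2(K_\le+\lambda I)+\tfrac\varepsilon2(K_>+\lambda I)\preceq\varepsilon(K+\lambda I).$$
Subadditivity gives $s_\lambda(\tilde K)\le44s$. ∎

*Proof of Corollary 1.* Apply Theorem 1 with $Q=q$, accuracy $\varepsilon/3$ and $\delta=1/10$. Then $\tilde K$ is the degree-$q$ polynomial kernel matrix of the points $r_i\,\mathrm{clip}(Sx_i)$, and its statistical dimension is $O(s)$. These points form a matrix $Y$ with $\mathrm{nnz}(Y)\le nm=O(nq^2s^2/\varepsilon^2)$.

For such a matrix, Theorems 1 and 3 of [1] give oblivious $(\varepsilon/3,\lambda)$-approximations with probability at least $9/10$:

- the first has $m'=O(qs^2/\varepsilon^2)$ rows and takes time $\tilde O(qnm'+q\,\mathrm{nnz}(Y))$;
- the second has $m'=\tilde O(q^4s/\varepsilon^2)$ rows and takes time $\tilde O(qnm'+q^5\varepsilon^{-2}\mathrm{nnz}(Y))$.

Composing either one with our map proves the corollary. ∎

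*Proof of Corollary 2.* We use recursive Nyström sampling [9]. Let $M$ be an $n\times n$ PSD matrix with $s_\mu(M)\le t$, where $t\ge1$. With probability at least $9/10$, that algorithm returns $Z$ with $\ell=O(t\log2t)$ rows and
$$Z^\top Z\preceq M\preceq Z^\top Z+\mu I.$$
It reads $O(n\ell)$ entries of $M$ and uses $O(n\ell^2)$ further operations.

Apply Theorem 2 with accuracy $\varepsilon/2$ and $\delta=1/10$. Then run this algorithm on $M=\tilde K$ with $\mu=\varepsilon\lambda/2$, for which $s_\mu(\tilde K)\le88s/\varepsilon$. The two errors add up to at most $\varepsilon(K+\lambda I)$. The total time is
$$O(\mathrm{nnz}(X))+O\big(n\ell(m+T)\big).$$
For a polynomial kernel whose degree $q$ is below the threshold in Theorem 2, use Theorem 1 with $Q=q$ instead. In either case $m=O(\min(q,s^3/\varepsilon)^2s^2/\varepsilon^2)$, which gives the stated bound. ∎
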